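\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bz}{\bm{z}}
\DeclareMathOperator{\tr}{tr}

\title{Sparse simultaneous approximation of parameterized PDEs\\ from the minimal number of random samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many random samples are needed to recover the Hilbert-valued solution map of a parameterized PDE at the quasi-optimal $s$-term rate, when the number of parameters is fixed. Dexter, Tran and Webster reach this rate with order $\Theta^2s\log^2(\Theta^2s)\log N$ samples, where $N$ is the size of the polynomial dictionary and $\Theta$ is its uniform bound. We prove that $2s$ independent arcsine samples suffice for all admissible solutions at once, and that $s$ samples suffice for any fixed solution. The reconstruction uses neither the coefficient bounds nor a tail estimate. With two or more parameters, neither constant can be lowered by any method. The proof rests on a new property of the sampling matrix for Legendre, Chebyshev and other Jacobi systems. If it has $m$ rows and $N/m$ is at most polylogarithmic, then all its submatrices with $(1-o(1))m$ columns have quasi-polynomial condition numbers.
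\end{abstract}

\section{Introduction}

Let $D$ be a physical domain, $\cU=[-1,1]^d$ a set of parameters, and $\mathcal D$ a differential operator on $D$. We want to solve the boundary value problems
\begin{equation}\label{eq:pde}
\mathcal D(u,y)=0\quad\text{in }D,\qquad y\in\cU,
\end{equation}
for all $y$ at once, by approximating the map $y\mapsto u(y)$ into a real separable Hilbert space $\cV$. For many equations this map is holomorphic, and its coefficients in an orthonormal polynomial basis $(\Psi_\nu)$ obey exponentially decaying bounds \cite{CDS,TWZ}. Every sample $u(y_i)$ costs one PDE solve, and the positions of the large coefficients are usually unknown.

Dexter, Tran and Webster \cite{DTW} treat this problem by mixed $\ell_1$ minimization over a dictionary of $N$ polynomials bounded by $\Theta$. Their main theorem requires
\begin{equation}\label{eq:oldm}
m\gtrsim\Theta^2s\log^2(\Theta^2s)\log N
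\end{equation}
independent samples from the orthogonality measure $\varrho$, together with an estimate of the truncation error. For every $\varepsilon>0$ and all large $s$, it gives
\begin{equation}\label{eq:olderr}
\|u-u^\#\|_{L^2_\varrho(\cU;\cV)}\le\tilde C_\varepsilon\sqrt s\,\exp\Big[-\Big(\frac{\kappa s}{1+\varepsilon}\Big)^{1/d}\Big]
\end{equation}
with probability $1-N^{-\log s}$. Here $\kappa$ is the constant of quasi-optimal $s$-term approximation from \cite{TWZ}.

Later work has improved several parts of this statement. Adcock, Brugiapaglia, Dexter and Moraga \cite{ABDM} remove the tail estimate and give efficient algorithms. Their rates are $\exp(-c(m/L)^{1/d})$ for Chebyshev and $\exp(-c(m/L)^{1/(2d)})$ for Legendre polynomials, with $L$ polylogarithmic in $m$. For infinitely many parameters, see \cite{ADM}. The guarantees of \cite{MNPSU,ABG} for bounded systems use order $s\log^2s\log N$ samples, following the restricted isometry estimates of \cite{HR,BDJR}; see also the survey \cite{KU}. For unitary matrices with entries of equal modulus, a bound of order $s\log s\log(eN/s)$ due to Burstein et al.\ is reported in \cite{Chen}. Even when the index set is known, weighted least squares with independent samples uses order $s\log s$ points \cite{CM}. Random nodes for one fixed polynomial space are also studied in \cite{XN,Berman}.

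In all these sparse recovery bounds, $m/s$ tends to infinity. Linear algebra asks for far less. Generic measurements determine all exactly $s$-sparse vectors when $m=2s$, and a fixed one when $m=s+1$ \cite[Chapter 2]{FR}. Those statements give no control of the error when the expansion has a tail. Stable versions at fixed oversampling are known for Gaussian matrices \cite{Wang}. The Gaussian argument does not carry over to point samples, because a polynomial can be exponentially small on most of $\cU$.

We show that the algebraic thresholds are nevertheless the right ones. Our main result, Theorem~\ref{thm:main}, gives \eqref{eq:olderr}, in the uniform norm, with \eqref{eq:oldm} replaced by
\[
m=2s\quad\text{for all solutions simultaneously},\qquad m=s\quad\text{for a fixed solution}.
\]
Proposition~\ref{prop:lower} shows that the constants $2$ and $1$ are optimal for $d\ge2$. Behind this is Theorem~\ref{thm:instance}, which recovers the best $s$-term approximation on an arbitrary unknown support from $(2+o(1))s$ samples, up to a factor $\exp(\log^{C}m)$. To our knowledge, no stability estimate of this kind was known for independent point samples near the threshold $2s$.

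These gains have a price. The samples follow the arcsine law. For Chebyshev polynomials this is the scheme of \cite{DTW}, while for Legendre polynomials it is the change of measure of Rauhut and Ward \cite{RW}. The decoder is sparse least squares instead of $\ell_1$ minimization, although a polynomial-time version suffices for regular coefficient bounds. Finally, the results are asymptotic for fixed $d$, and the stability factor is too large to preserve algebraic rates.

Section~\ref{sec:background} lists the assumptions, and Section~\ref{sec:method} defines the reconstruction. Section~\ref{sec:framework} proves the recovery guarantees, the error estimates and their optimality. Section~\ref{sec:algorithm} gives the polynomial-time algorithm.

\section{Background on parameterized PDEs and polynomial expansions}\label{sec:background}

Let $\varrho$ be a product of Jacobi probability measures on $[-1,1]$ with all exponents at least $-1/2$. Let $(\Psi_\nu)_{\nu\in\mathbb N_0^d}$ be its orthonormal tensor polynomials. This includes the Legendre and Chebyshev systems. We write $|\nu|=\sum_j\nu_j$. For $b:\mathbb N_0^d\to\R$, define
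\[
\cK_b=\Big\{u=\sum_\nu\bc_\nu\Psi_\nu:\ \|\bc_\nu\|_\cV\le e^{-b(\nu)}\text{ for all }\nu\Big\}.
\]
We call $b$ \emph{admissible with constant $\kappa>0$} if
\begin{enumerate}
\item[(B1)] $\liminf_{|\nu|\to\infty}b(\nu)/|\nu|>0$;
\item[(B2)] $\limsup_{t\to\infty}t^{-d}\,\#\{\nu:b(\nu)\le t\}\le1/\kappa$.
\end{enumerate}

These conditions cover the setting of \cite{DTW}. Condition (B1) is part of the growth hypothesis \cite[Assumption 3]{TWZ} made there. The proof of \eqref{eq:olderr} uses the fact that the sum of all but the $s$ largest numbers $e^{-b(\nu)}$ is at most $C_\varepsilon s\exp[-(\kappa s/(1+\varepsilon))^{1/d}]$. Keeping only the largest term of that sum gives (B2) with the same $\kappa$. We do not need any monotonicity or continuity of $b$.

The standard example is $-\nabla\cdot(a(x,y)\nabla u)=f$ with $\cV=H_0^1(D)$, where $a$ is uniformly elliptic and holomorphic in $y$. Its Legendre coefficients satisfy $\|\bc_\nu\|_\cV\le C\prod_je^{-\lambda_j\nu_j}\sqrt{2\nu_j+1}$ for some $\lambda_j>0$ \cite[Proposition 2]{TWZ}. This bound is admissible with $\kappa=d!\prod_j\lambda_j$.

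We identify $\cU$ with $[0,\pi]^d$ through $y_j=\cos\theta_j$. The arcsine measure $\omega$ then becomes normalized Lebesgue measure. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\varrho$. We use two properties of the basis.

\begin{lemma}\label{lem:basis}
We have $\|\Psi_\nu\|_\infty\le C(1+|\nu|)^C$. Moreover, let $n\ge1$, $S\subseteq\{0,\dots,n\}^d$, and let $Q\subseteq[0,\pi]^d$ be an axis-parallel cube of side $\delta$. Then
\[
\sum_{\nu\in S}\int_Q\Psi_\nu^2\,d\varrho\le\big(\#S+C(n+1)^d(n\delta)^{-1/2}\big)\,\omega(Q).
\]
\end{lemma}

\begin{proof}
The first bound follows from \cite[Theorem 7.32.1]{Szego}. For the second, consider one variable and put $\psi_k=\Psi_k\sqrt{d\varrho/d\omega}$. By \cite[Theorems 7.32.2 and 8.21.13]{Szego}, the $\psi_k$ are uniformly bounded, and
\[
\psi_k(\theta)=\sqrt2\cos\big((k+a_1)\theta+a_2\big)+O\big((k\sin\theta)^{-1}\big)\qquad\text{when }k\sin\theta\ge1,
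\]
with constants $a_1\ge0$ and $a_2$. Thus, for $k\ge1$ and all $\theta$,
\[
\psi_k(\theta)^2\le1+\cos\big(2(k+a_1)\theta+2a_2\big)+C(k\sin\theta)^{-1/2}.
\]
Together with boundedness, this shows that the mean of $\psi_k^2$ over an interval of length $\delta$ is at most $1+C(1+k\delta)^{-1/2}$, for all $k\ge0$. Taking products,
\[
\int_Q\Psi_\nu^2\,d\varrho\le\Big(1+C\sum_{j=1}^d(1+\nu_j\delta)^{-1/2}\Big)\omega(Q).
\]
Sum the first term over $S$ and the second over $\{0,\dots,n\}^d$.
\end{proof}

\section{Problem setting and reconstruction method}\label{sec:method}

Let $\cJ=\{0,\dots,n\}^d$ and $N=(n+1)^d$. For $\bz\in\cV^N$ put $\|\bz\|_{\cV,2}=(\sum_\nu\|\bz_\nu\|_\cV^2)^{1/2}$. We call $\bz$ \emph{$k$-sparse} if at most $k$ of its entries are nonzero. We write $\sigma_k(\bz)$ for the distance in this norm from $\bz$ to the $k$-sparse vectors.

Draw $y_1,\dots,y_m$ independently from $\omega$, and set
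\[
\bA=m^{-1/2}\big(\Psi_\nu(y_i)\big)_{i\le m,\ \nu\in\cJ},\qquad\bu=m^{-1/2}\big(u(y_i)\big)_{i\le m}.
\]
Then $\bu=\bA\bc+\be$, where $\bc=(\bc_\nu)_{\nu\in\cJ}$ and $\be$ collects the terms outside $\cJ$. Errors of the PDE solver may be included in $\be$. By Lemma~\ref{lem:basis},
\begin{equation}\label{eq:upper}
\|\bA\bz\|_{\cV,2}\le\Big\|\sum_{\nu\in\cJ}\bz_\nu\Psi_\nu\Big\|_{L^\infty(\cU;\cV)}\le N^C\|\bz\|_{\cV,2}.
\end{equation}

Given a sparsity level $k$, the reconstruction is $u^\#=\sum_{\nu\in\cJ}\bc^\#_\nu\Psi_\nu$, where $\bc^\#$ is any solution of
\begin{equation}\label{eq:decoder}
\operatorname*{minimize}_{\bz\in\cV^N}\ \|\bA\bz-\bu\|_{\cV,2}\quad\text{subject to}\quad\bz\text{ is $k$-sparse}.
\end{equation}
A solution exists, because there are finitely many supports and the pseudoinverse solves the problem on each of them.

\section{Framework for recovery at the minimal sampling rate}\label{sec:framework}

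Section~\ref{sec:uniform} bounds $\bA$ from below on sparse vectors. Section~\ref{sec:error} derives the convergence rate and shows that the sample counts are optimal.

\subsection{Uniform recovery of Hilbert-valued vectors}\label{sec:uniform}

Let $0<\alpha<1$, and put
\[
\Lambda=\frac{N\log N}{\alpha m},\qquad T=\Lambda^{4d+13}.
\]
Throughout this subsection we assume
\begin{equation}\label{eq:standing}
m\le N,\qquad T\le n,\qquad n\ge n_0(d,\varrho).
\end{equation}
Since $\Lambda\ge\alpha\Lambda\ge\log N$, a large $n_0$ makes $\Lambda$ exceed any given constant. We use this without further comment. For $z\in\R^N$, write $f_z=\sum_{\nu\in\cJ}z_\nu\Psi_\nu$.

\begin{proposition}\label{prop:key}
Assume \eqref{eq:standing} and fix $\phi\in\R^N$. With probability at least $1-\exp(-c\log^3N)$,
\begin{equation}\label{eq:key}
\|f_z\|_\infty\le e^T\max_{i\le m}|f_z(y_i)|
\end{equation}
holds for every $z\in\R^N$ that is the sum of a multiple of $\phi$ and a vector with at most $(1-\alpha)m$ nonzero entries.
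\end{proposition}

The vector $\phi$ is needed only for the recovery of a fixed solution. The proof has three steps. First, every $f_z$ is negligible outside a union $E$ of small cubes, and is rarely small on most of those cubes. Second, a sparse polynomial concentrated on $E$ is close to one of a short list of linear spaces, each of dimension less than the number of samples in $E$. Third, it is very unlikely that a member of such a space is small at so many samples.

Set
\[
\gamma=\alpha/10,\qquad L=\lceil20\Lambda\rceil,\qquad\tau=T/L,\qquad\ell=\lceil\Lambda^{4d+10}\rceil.
\]
Divide $[0,\pi]^d$ into $\lceil n/T\rceil^d$ equal closed cubes, called \emph{blocks}. Divide each block into $\ell^d$ equal closed cubes, called \emph{cells}. Blocks have side at most $\pi T/n$. The side $\delta$ of a cell satisfies $n\delta\ge\pi T/(2\ell)\ge\Lambda^3$, so there are at most $N$ cells. The expected number of samples in a cell is
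\begin{equation}\label{eq:mbar}
\bar m=m(\delta/\pi)^d\ge c\,\frac mN\Lambda^3\ge c\,\alpha^{-3}\log^3N.
\end{equation}
Since $N/\Lambda\le\alpha m$, we have $CN(n\delta)^{-1/2}\le\gamma m$. Hence Lemma~\ref{lem:basis} gives
\begin{equation}\label{eq:trace}
\sum_{\nu\in S}\int_E\Psi_\nu^2\,d\varrho\le(\#S+\gamma m)\,\omega(E)
\end{equation}
for every $S\subseteq\cJ$ and every union of cells $E$.

We recall two inequalities of Remez type. Let $P$ be a real polynomial of total degree at most $q$, let $B\subset\R^d$ be a cube, and let $Z\subseteq B$ have measure $(1-t)|B|>0$. Brudnyi and Ganzburg \cite{BG} proved that $\sup_B|P|/\sup_Z|P|$ is at most the value of the $q$th Chebyshev polynomial at $(1+t^{1/d})/(1-t^{1/d})$. With $a=t^{1/(2d)}$, this value is at most $((1+a)/(1-a))^q$. Therefore
\begin{equation}\label{eq:BG}
\sup_B|P|\le\exp\big(3q\,t^{1/(2d)}\big)\sup_Z|P|\qquad\text{if }t^{1/(2d)}\le1/2.
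\end{equation}
Next, let $h$ be entire with $h(0)=1$ and $|h|\le e^M$ on the disc of radius $4$, where $M\ge1$. By \cite[Lemma 1]{Kov}, every $Z\subseteq[0,1]$ of positive measure satisfies
\begin{equation}\label{eq:Kov}
1\le(C/|Z|)^{CM}\sup_Z|h|,
\end{equation}
with an absolute constant $C$.

The next lemma says that on most cells a polynomial behaves as if its degree were much smaller. The idea of controlling local growth on average over small cubes goes back to Donnelly and Fefferman \cite{DF}.

\begin{lemma}\label{lem:average}
Let $P\ne0$ be a real polynomial in $\theta$ of degree at most $q$, let $B$ be a block, and let $M\ge1$. All but a fraction $Cq/(M\sqrt\ell)$ of the cells $Q\subset B$ satisfy
\begin{equation}\label{eq:smallball}
\omega\big(\{\theta\in Q:|P(\theta)|\le e^{-t}\textstyle\max_Q|P|\}\big)\le Ce^{-ct/M}\omega(Q)\qquad\text{for all }t>0.
\end{equation}
\end{lemma}

\begin{proof}
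Rescale $B$ to $[0,1]^d$ and put $\rho=5/\ell$. For $0\le j\le d$, define
\[
v_j(x)=\log\max\big\{|P(w_1,\dots,w_j,x_{j+1},\dots,x_d)|:\ w_i\in\C,\ |w_i-x_i|\le\rho\big\}.
\]
Let $j<d$ and fix all coordinates except $x_{j+1}$. For almost every such choice, $v_j$ is a subharmonic function of $x_{j+1}\in\C$ that is not identically $-\infty$. It is bounded above by $q\log^+|x_{j+1}|+O(1)$. Its Riesz measure $\mu$ therefore has mass at most $q$. By the representation of subharmonic functions of order zero \cite[Theorem 4.2]{HK}, its increment from $x_{j+1}$ to $w$ equals $\int\log(|w-\zeta|/|x_{j+1}-\zeta|)\,d\mu(\zeta)$. So, where $P(x)\neq0$,
\[
0\le v_{j+1}(x)-v_j(x)\le\int\log\Big(1+\frac\rho{|x_{j+1}-\zeta|}\Big)\,d\mu(\zeta).
\]
Since $\log(1+a)\le\sqrt a$, the integral of the right side over $x_{j+1}\in[0,1]$ is at most $3q\sqrt\rho$. Summing over $j$ gives
\begin{equation}\label{eq:avg}
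\int_{[0,1]^d}(v_d-v_0)\,dx\le3dq\sqrt\rho.
\end{equation}

For a cell $Q$, let $\hat Q$ be the set of points of $\C^d$ within distance $4/\ell$ of $Q$ in the maximum norm. Put $M_Q=\log(\max_{\hat Q}|P|/\max_Q|P|)$. Then $M_Q\le v_d-v_0$ on $Q$. By \eqref{eq:avg} and Markov's inequality, $M_Q\le M$ for all but the stated fraction of cells.

Take such a cell, and let $x^*$ maximize $|P|$ on it. Suppose that the set in \eqref{eq:smallball} has relative measure $\beta>0$. A uniform point of $Q$ can be written as $x^*+r\xi$, where $x^*+\xi\in\partial Q$ and $r\in[0,1]$ is independent of $\xi$ with density $d\,r^{d-1}$. Hence, for some $\xi$, the values of $r$ for which $x^*+r\xi$ lies in the set have Lebesgue measure at least $\beta/d$. Apply \eqref{eq:Kov} to $h(r)=P(x^*+r\xi)/P(x^*)$. This gives $1\le(Cd/\beta)^{CM}e^{-t}$, which is \eqref{eq:smallball}.
\end{proof}

\begin{lemma}\label{lem:level}
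Let $f=f_z$ satisfy $\|f\|_\infty=1$. There are a number $\eta\ge e^{-T}$ and nonempty unions of cells $F\subseteq E$ such that
\begin{enumerate}
\item[(a)] $|f|\le\eta$ outside $E$;
\item[(b)] $\omega(F)\ge(1-2\gamma)\,\omega(E)$;
\item[(c)] $\omega(F\cap\{|f|\le e^{\tau/2}\eta\})\le p$, where $p=\exp(-c\Lambda^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le j\le L$, let $E_j$ be the union of the cells on which $\max|f|\ge e^{-j\tau}$. These sets increase, and $\omega(E_0)\ge1/N$. Also $(1+\gamma)^L\ge e^{\gamma L/2}\ge N$. So there is $j<L$ with $\omega(E_{j+1})\le(1+\gamma)\omega(E_j)$. Take $E=E_{j+1}$ and $\eta=e^{-(j+1)\tau}$. Then (a) holds.

As a function of $\theta$, $f$ is a trigonometric polynomial of degree at most $n$ in each variable, bounded by $1$ on $\R^d$. Let $P_B$ be its Taylor polynomial of degree $q=\lceil30dT\rceil$ at the center of a block $B$. Bernstein's inequality gives
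\[
\sup_B|f-P_B|\le\frac{(\pi dT)^{q+1}}{(q+1)!}\le e^{-q}\le\eta/2.
\]

Call $B$ \emph{active} if it contains a cell of $E_j$. In that case $\sup_B|P_B|\ge e^\tau\eta/2$. Apply \eqref{eq:BG} with $Z=B\cap\{|P_B|\le2\eta\}$. The relative measure $t$ of $B\setminus Z$ satisfies
\[
t^{1/(2d)}\ge\min\Big\{\frac12,\frac{\tau-\log4}{3q}\Big\}\ge\frac c\Lambda.
\]
On $B\setminus Z$ we have $|f|>\eta$, so this set lies in $E$. The active blocks therefore have total measure at most $C\Lambda^{2d}\omega(E)$.

Apply Lemma~\ref{lem:average} to $P_B$ in each active block, with $M=\tau/\Lambda^2$. The fraction of exceptional cells is at most $C\Lambda^3/\sqrt\ell\le C\Lambda^{-2d-2}$. Their total measure is thus at most $C\Lambda^{-2}\omega(E)\le\gamma\omega(E)$. Let $F$ be the union of the cells of $E_j$ that are not exceptional. Then $\omega(F)\ge((1+\gamma)^{-1}-\gamma)\omega(E)$, which proves (b).

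Finally, let $Q\subset B$ be a cell of $F$, so that $\max_Q|P_B|\ge e^\tau\eta/2$. At a point of $Q$ where $|f|\le e^{\tau/2}\eta$, we have
\[
|P_B|\le2e^{\tau/2}\eta\le e^{-\tau/3}\max_Q|P_B|.
\]
Summing \eqref{eq:smallball} with $t=\tau/3$ over the cells of $F$ proves (c).
\end{proof}

The second step uses the trace of a concentration operator to count dimensions, as Landau does \cite{Landau}. For a union of cells $E$, let
\[
G_E=\Big(\int_E\Psi_\nu\Psi_{\nu'}\,d\varrho\Big)_{\nu,\nu'\in\cJ},\qquad0\preceq G_E\preceq I.
\]
Let $Y_E\subseteq\R^N$ be spanned by the eigenvectors of $G_E$ with eigenvalue at least $1-\gamma$. For $R\subseteq\cJ$, let $w_R$ denote the restriction of $w$ to $R$, and define
\[
H_{E,R}=\{w\in Y_E:\ w_R\text{ is a multiple of }\phi_R\}.
\]
When $E$ is small, it contains too few samples for a union bound over all supports. The next lemma replaces the support by a set $R$ whose size scales with $\omega(E)$.

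\begin{lemma}\label{lem:subspace}
Let $z$ be as in Proposition~\ref{prop:key}. Suppose that $|f_z|\le\eta$ outside a nonempty union of cells $E$. Then there are $R\subseteq\cJ$ and $w\in H_{E,R}$ with
\begin{equation}\label{eq:R}
\#R\le2N\omega(E),\qquad\dim H_{E,R}\le(1-5\gamma)\,m\,\omega(E),
\end{equation}
and $\|f_z-f_w\|_\infty\le e^{\tau/4}\eta$.
\end{lemma}

\begin{proof}
Choose $S\subseteq\cJ$ with $\#S\le(1-\alpha)m$ such that $z$ agrees with a multiple of $\phi$ on $S^c=\cJ\setminus S$. Let $\Pi$ be the orthogonal projection onto $Y_E$, and let $\Pi_S$ be the coordinate projection onto $S$. By the definition of $Y_E$,
\[
(1-\gamma)\Pi\preceq G_E,\qquad\gamma(I-\Pi)\preceq I-G_E.
\]
The first relation and \eqref{eq:trace}, applied to all of $\cJ$, give $\dim Y_E\le2N\omega(E)$. The second gives
\[
\|z-\Pi z\|_2^2\le\gamma^{-1}\int_{E^c}f_z^2\,d\varrho\le\eta^2/\gamma.
\]

Let $Y'\subseteq Y_E$ be spanned by the eigenvectors of $\Pi\Pi_S|_{Y_E}$ with eigenvalue less than $1-\gamma$. Its codimension $k_0$ in $Y_E$ satisfies
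\[
k_0\le\frac{\tr(\Pi_S\Pi)}{1-\gamma}\le\frac{\tr(\Pi_SG_E)}{(1-\gamma)^2}\le\frac{1-9\gamma}{(1-\gamma)^2}\,m\,\omega(E)\le(1-6\gamma)\,m\,\omega(E),
\]
where we used \eqref{eq:trace} again. Every $v\in Y'$ satisfies $\|v_{S^c}\|_2^2\ge\gamma\|v\|_2^2$.

Arrange a basis of $Y'$ as the columns of a matrix. Its rows indexed by $S^c$ have full column rank. Among them, choose a set $R$ of $\dim Y'$ rows whose determinant has maximal modulus, with $R=\emptyset$ if $Y'=\{0\}$. Then $v\mapsto v_R$ is a bijection from $Y'$ onto $\R^R$. By Cramer's rule, $|v_\nu|\le\|v_R\|_1$ for $\nu\in S^c$. Hence
\[
\|v\|_2\le N\gamma^{-1/2}\|v_R\|_2\qquad(v\in Y').
\]
The restriction map from $Y_E$ to $\R^R$ has a kernel of dimension $k_0$, so $\dim H_{E,R}\le k_0+1$. Since $\gamma m\omega(E)\ge\gamma\bar m\ge1$, this proves \eqref{eq:R}.

Take $v\in Y'$ with $v_R=(z-\Pi z)_R$, and set $w=\Pi z+v$. Then $w_R=z_R$ and $R\subseteq S^c$, so $w\in H_{E,R}$. Also $\|z-w\|_2\le2N\eta/\gamma$. Now use \eqref{eq:upper}, together with $1/\gamma\le10N$ and $\tau\ge\Lambda^2\ge\log^2N$.
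\end{proof}

The third step is a symmetrization argument with a very large second sample. This device was used for $\epsilon$-nets by Koml\'os, Pach and Woeginger \cite{KPW}.

\begin{lemma}\label{lem:count}
Let $H$ be a real linear space of continuous functions with $\dim H\le k$. Let $F$ be a Borel set, $0<p\le1/2$, and let $r>k$ be an integer. For $g\in H$ put $Z_g=F\cap\{|g|\le1\}$. The probability that some $Z_g$ with $\omega(Z_g)\le p$ contains at least $r$ of the samples is at most $2(3m)^r(2p)^{r-k}$.
\end{lemma}

\begin{proof}
The events below are projections of Borel sets, so they are measurable for the completed product measure. Extend the sample to $M=m+\lfloor1/(2p)\rfloor$ independent points. Let $\mathcal I$ be the family of index sets $\{i\le M:y_i\in Z_g\}$, $g\in H$.

If the event in the lemma occurs, then with conditional probability at least $1/2$ the new points all miss the set $Z_g$ in question. Its probability is therefore at most twice the probability that some $I\in\mathcal I$ with $\#I\ge r$ lies in $\{1,\dots,m\}$.

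Choose one $g$ for each member of $\mathcal I$. For small $\xi>0$, these functions lie in distinct open regions cut out of $H$ by the at most $2M$ hyperplanes $g(y_i)=\pm(1+\xi)$. Thus $\#\mathcal I\le\sum_{j\le k}\binom{2M}j\le(3M)^k$.

A uniformly random permutation of the $M$ points does not change their joint law. It moves a given set of at least $r$ indices into $\{1,\dots,m\}$ with probability at most $(m/M)^r$. The probability in the lemma is thus at most $2(3M)^k(m/M)^r$. Since $M\ge1/(2p)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
We exclude two events. The first is that some cell has fewer than $(1-\gamma)\bar m$ samples in its interior. By Chernoff's inequality and \eqref{eq:mbar}, its probability is at most $Ne^{-\gamma^2\bar m/2}\le\exp(-c\log^3N)$.

For the second, consider the triples $(E,F,R)$ in which $F\subseteq E$ are nonempty unions of cells and $R$ satisfies \eqref{eq:R}. This family does not depend on the samples. Suppose that $E$ consists of $h$ cells, and put $x=m\omega(E)=h\bar m$. The number of triples with this $h$ is at most
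\[
(2N)^h(N+1)^{2Nx/m}\le\exp(C\alpha\Lambda x).
\]
For each triple apply Lemma~\ref{lem:count}, with $p$ from Lemma~\ref{lem:level} and
\[
H=\{f_w:w\in H_{E,R}\},\qquad k=\lfloor(1-5\gamma)x\rfloor,\qquad r=\lceil(1-3\gamma)x\rceil.
\]
Here $r\le x$ and $r-k\ge2\gamma x$. So the event of that lemma has probability at most
\[
2(3m)^x(2p)^{2\gamma x}\le\exp(C\alpha\Lambda x-c\alpha\Lambda^2x).
\]
Since $\Lambda$ is large, the union of these events over all triples has probability at most $\sum_{h\ge1}e^{-h\bar m}\le\exp(-c\log^3N)$. This union is the second excluded event.

Suppose that neither event occurs, but \eqref{eq:key} fails for some $z$. Rescale so that $\|f_z\|_\infty=1$. Then $|f_z(y_i)|<e^{-T}$ for every $i$. Take $\eta,E,F$ from Lemma~\ref{lem:level} and $R,w$ from Lemma~\ref{lem:subspace}. Put $g=f_w/(2e^{\tau/4}\eta)$.

Since $e^{-T}\le\eta$, we have $|g(y_i)|\le1$ for every $i$. So $Z_g$ contains all the samples in $F$, and their number is at least
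\[
(1-\gamma)\,m\,\omega(F)\ge(1-3\gamma)\,m\,\omega(E).
\]
On the other hand, $|g|\le1$ implies $|f_z|\le3e^{\tau/4}\eta\le e^{\tau/2}\eta$. Lemma~\ref{lem:level}(c) gives $\omega(Z_g)\le p$. Hence the second event occurs, a contradiction.
\end{proof}

We pass to Hilbert-valued vectors one coordinate at a time, as \cite{DTW} does for the restricted isometry property.

\begin{theorem}\label{thm:instance}
Assume \eqref{eq:standing}, and put $\Gamma=\exp(\Lambda^{4d+14})$. Say that $\bc\in\cV^N$ is \emph{recovered} if the following holds for every $\be\in\cV^m$, with $\bu=\bA\bc+\be$. Every $k$-sparse $\bz$ satisfies
\begin{equation}\label{eq:certificate}
\|\bc-\bz\|_{\cV,2}\le\Gamma\big(\sigma_k(\bc)+\|\be\|_{\cV,2}+\|\bA\bz-\bu\|_{\cV,2}\big),
\end{equation}
and every solution of \eqref{eq:decoder} satisfies
\begin{equation}\label{eq:instance}
\|\bc-\bc^\#\|_{\cV,2}\le\Gamma\big(\sigma_k(\bc)+\|\be\|_{\cV,2}\big).
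\end{equation}
\begin{enumerate}
\item[(i)] If $2k\le(1-\alpha)m$, then with probability at least $1-\exp(-c\log^3N)$ all $\bc\in\cV^N$ are recovered.
\item[(ii)] If $k\le(1-\alpha)m$, then each fixed $\bc\in\cV^N$ is recovered with at least this probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bc'$ be a best $k$-sparse approximation of $\bc$. We claim that
\begin{equation}\label{eq:lift}
\|\bc'-\bz\|_{\cV,2}\le\sqrt m\,e^T\|\bA(\bc'-\bz)\|_{\cV,2}\qquad\text{for all $k$-sparse }\bz.
\end{equation}
For scalar vectors, \eqref{eq:key} implies $\|z\|_2\le\sqrt m\,e^T\|\bA z\|_2$. Expand $\bc'-\bz$ in an orthonormal basis of $\cV$. If the scalar inequality applies to every coordinate, then summing squares gives \eqref{eq:lift}.

In case (i), every coordinate is $2k$-sparse, so Proposition~\ref{prop:key} with $\phi=0$ suffices for all $\bc$. In case (ii), choose the basis so that at most $k$ of its elements span the entries of $\bc'$. The coordinates of $\bc'$ then take at most $k+1$ values $\phi\in\R^N$. Apply Proposition~\ref{prop:key} to each of them. The union bound only changes $c$.

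By \eqref{eq:upper}, $\|\bA\bc'-\bu\|_{\cV,2}\le N^C\sigma_k(\bc)+\|\be\|_{\cV,2}$. The residual of $\bc^\#$ obeys the same bound, by minimality. Both estimates now follow from \eqref{eq:lift} and the triangle inequality, because $N^Ce^T\le\Gamma$.
\end{proof}

\subsection{Error estimates and optimality of the sample complexity}\label{sec:error}

For $m=2s$ or $m=s$, we choose
\begin{equation}\label{eq:choice}
n=\lceil m^{1/d}\log\log m\rceil,\qquad\alpha=1/\log m,\qquad k=\lfloor(1-\alpha)s\rfloor.
\end{equation}
With these parameters, \eqref{eq:decoder} involves no information about $b$, $\kappa$, $\varepsilon$ or the truncation error.

\begin{theorem}\label{thm:main}
Let $b$ be admissible with constant $\kappa$, let $\varepsilon>0$, and let $s\ge s_0(b,\kappa,\varepsilon,d,\varrho)$. Let $u^\#$ be obtained from \eqref{eq:decoder} and \eqref{eq:choice}, using $m$ independent arcsine samples of $u$. Consider the estimate
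\begin{equation}\label{eq:main}
\|u-u^\#\|_{L^\infty(\cU;\cV)}\le\exp\Big[-\Big(\frac{\kappa s}{1+\varepsilon}\Big)^{1/d}\Big].
\end{equation}
\begin{enumerate}
\item[(i)] If $m=2s$, then \eqref{eq:main} holds for all $u\in\cK_b$ on an event of probability at least $1-\exp(-c\log^3N)\ge1-N^{-\log s}$. This event does not depend on $b$, $\kappa$ or $\varepsilon$.
\item[(ii)] If $m=s$, then for each fixed $u\in\cK_b$, \eqref{eq:main} holds with at least this probability.
\end{enumerate}
\end{theorem}

\begin{proof}
For large $m$ we have $m\le N\le Cm(\log\log m)^d$ and $\Lambda\le\log^3m$. So \eqref{eq:standing} holds, and
\[
\log\Gamma\le(\log m)^{12d+42}=o(s^{1/d}).
\]
The choice of $k$ meets the condition of Theorem~\ref{thm:instance}(i) when $m=2s$, and that of Theorem~\ref{thm:instance}(ii) when $m=s$. It remains to prove \eqref{eq:main} when $\bc=(\bc_\nu)_{\nu\in\cJ}$ is recovered.

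Put
\[
t=\Big(\frac{\kappa s}{1+\varepsilon/2}\Big)^{1/d},\qquad S_t=\{\nu:b(\nu)\le t\}.
\]
For large $s$, (B1) gives $S_t\subseteq\cJ$ and (B2) gives $\#S_t\le k$. By (B1) and Lemma~\ref{lem:basis}, $\sum_{b(\nu)\le r}\|\Psi_\nu\|_\infty$ grows at most polynomially in $r$. Summing over the shells $t+j<b(\nu)\le t+j+1$, $j\ge0$, we obtain
\[
\Delta:=\sum_{\nu\notin S_t}e^{-b(\nu)}\|\Psi_\nu\|_\infty\le e^{-t+O(\log t)}.
\]
Since $\|\Psi_\nu\|_\infty\ge1$, we have $\sigma_k(\bc)\le\Delta$. The part of $u$ outside $\cJ$ has uniform norm at most $\Delta$, so $\|\be\|_{\cV,2}\le\Delta$ as well. By \eqref{eq:upper} and \eqref{eq:instance},
\[
\|u-u^\#\|_{L^\infty(\cU;\cV)}\le(1+2N^C\Gamma)\Delta\le e^{-(1-o(1))t}.
\]
For large $s$ this implies \eqref{eq:main}.
\end{proof}

The next result shows that even the weaker bound \eqref{eq:olderr} fails below these sample counts. We assume $\cV\ne\{0\}$.

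\begin{proposition}\label{prop:lower}
Let $0<\xi<1$, $\varepsilon=\xi/8$ and $\kappa=d!$. Fix any constant $\tilde C_\varepsilon$.
\begin{enumerate}
\item[(i)] Let $d\ge2$. There are linear functions $b,b'$, admissible with constant $\kappa$, with the following property for all large $s$. For any $m\le(2-\xi)s$ points and any reconstruction map, \eqref{eq:olderr} fails for some $u\in\cK_b\cup\cK_{b'}$.
\item[(ii)] Let $d\ge1$, $b(\nu)=|\nu|$, and let $s$ be large. Take $m\le(1-\xi)s$ random points with any fixed joint law, and any measurable reconstruction map. Then there is a fixed $u\in\cK_b$ for which \eqref{eq:olderr} fails with probability at least $1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix a unit vector $v\in\cV$ and put $t=((1-\xi/4)\kappa s)^{1/d}$. The right side of \eqref{eq:olderr} is $o(e^{-t}/s)$.

(i) Let $b(\nu)=\lambda\nu_1+\lambda^{-1}\nu_2+\nu_3+\dots+\nu_d$, and obtain $b'$ by exchanging $\nu_1$ and $\nu_2$. Each of the sets $S=\{b\le t\}$ and $S'=\{b'\le t\}$ has $(1-\xi/4+o(1))s$ elements. If $\lambda$ is a large enough constant, then
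\[
\#(S\cap S')\le(1+t/\lambda)^2(1+t)^{d-2}\le\xi s/4.
\]
Hence $\#(S\cup S')>m$ for large $s$. There is therefore a unit vector $z$ supported on $S\cup S'$ such that $\sum z_\nu\Psi_\nu$ vanishes at all the points. The functions
\[
e^{-t}v\sum_{\nu\in S}z_\nu\Psi_\nu\in\cK_b,\qquad-e^{-t}v\sum_{\nu\in S'\setminus S}z_\nu\Psi_\nu\in\cK_{b'}
\]
have the same samples and are at distance $e^{-t}$ in $L^2_\varrho(\cU;\cV)$. One of them has error at least $e^{-t}/2$.

(ii) Now $S=\{|\nu|\le t\}$ has more than $m$ elements. Let $u=s^{-1}e^{-t}v\sum_{\nu\in S}g_\nu\Psi_\nu$, where $g$ is a standard Gaussian vector independent of the points. Then $u\in\cK_b$ with probability $1-o(1)$. Given the points, choose a unit vector in the kernel of the sampling matrix on $S$. The component of $g$ along this vector is standard Gaussian and independent of the data. So the error is at least $e^{-t}/(10s)$ with probability greater than $0.9$. Fubini's theorem gives the required fixed $u$.
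\end{proof}

\begin{remark}[Uniformly distributed samples]
We do not claim the constants $2$ and $1$ for samples drawn uniformly in $y$. In that case standard tools give a linear bound with a constant depending on $b$ and $\varepsilon$. Take $n=O(s^{1/d})$ with $S_t\subseteq\cJ$, and let $0<\xi\le1/2$. By \eqref{eq:BG}, each $f_z\neq0$ exceeds $\frac12e^{-3d\xi n}\|f_z\|_\infty$ in modulus on a fraction at least $\xi^{2d}$ of $\cU$. The sets $\{|f_z|>1\}$ have VC dimension $O(N)$. By the $\epsilon$-net theorem \cite{BEHW}, $m=C_\xi N$ samples meet all of these sets that have relative measure at least $\xi^{2d}$, with probability at least $1-e^{-N}$. Then $\|z\|_2\le2\sqrt m\,e^{3d\xi n}\|\bA z\|_2$ for all $z$. For small $\xi$, least squares on $\cJ$ therefore satisfies \eqref{eq:main}. This argument needs more samples than dictionary elements and makes no use of sparsity.
\end{remark}

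\section{An algorithm for regular coefficient bounds}\label{sec:algorithm}

Problem \eqref{eq:decoder} is combinatorial. However, \eqref{eq:certificate} applies to every sparse vector with a small residual, however it was found. A short search is enough under the following condition.
\begin{enumerate}
\item[(B3)] There is a compact set $\mathcal P\subset\R^d$ of volume at most $1/\kappa$ such that $\max_{b(\nu)\le t}\operatorname{dist}(\nu/t,\mathcal P)\to0$ as $t\to\infty$.
\end{enumerate}
This holds for the elliptic example of Section~\ref{sec:background}, where $\mathcal P$ is a simplex. More generally, it holds when $b$ is continuous on $[0,\infty)^d$ and its rescaled sublevel sets are compact and converge monotonically to a bounded Jordan measurable set of volume $1/\kappa$. Limiting sets of this kind are the ones used in \cite{TWZ}.

With the parameters \eqref{eq:choice}, the algorithm is as follows.
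\begin{enumerate}
\item Split $\{0,\dots,n\}$ into $\lfloor(\log_2m)^{1/d}\rfloor$ intervals whose lengths differ by at most one. Their products divide $\cJ$ into at most $\log_2m$ boxes.
\item For every union $S$ of boxes with $\#S\le k$, minimize $\|\bA\bz-\bu\|_{\cV,2}$ over the vectors $\bz$ supported on $S$.
\item Return the minimizer with the smallest residual.
\end{enumerate}
There are at most $m$ least squares problems, each with at most $m$ rows and columns. Given $\bA$ and the inner products $\langle u(y_i),u(y_j)\rangle_\cV$, the search takes $O(m^4)$ exact arithmetic operations. Each output coefficient is a linear combination of the samples.

\begin{proposition}
If $b$ also satisfies \emph{(B3)}, then both parts of Theorem~\ref{thm:main} hold for the output of this algorithm.
\end{proposition}

\begin{proof}
Take $t$, $S_t$ and $\Delta$ from the proof of Theorem~\ref{thm:main}. Let $S$ be the union of the boxes that meet $S_t$. The boxes have diameter $O(n/(\log m)^{1/d})=o(t)$. By (B3), $S/t$ lies in an $o(1)$ neighborhood of $\mathcal P$. Since $\mathcal P$ is compact, the volumes of these neighborhoods tend to the volume of $\mathcal P$. Hence, for large $s$,
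\[
\#S\le(1+o(1))\,t^d/\kappa\le k.
\]
So $S$ is one of the candidates. The restriction of $\bc$ to $S$ has residual at most $\Delta$, and therefore so does the output. The proof of Theorem~\ref{thm:main} now applies, with \eqref{eq:certificate} in place of \eqref{eq:instance}.
\end{proof}

\section{Conclusion}

For a fixed number $d\ge2$ of parameters, the quasi-optimal $s$-term rate costs asymptotically $2s$ samples if one set of points and one decoder must serve all admissible solutions. It costs $s$ samples for a single solution. Independent arcsine points attain both values, and the same points give best $s$-term recovery on arbitrary supports up to a quasi-polynomial factor.

We have not optimized the exponent in $\Gamma$, and the thresholds in the proofs are far beyond practical sample sizes. We do not know whether $\Gamma$ can be made polynomial in $m$, or whether a polynomial-time decoder reaches the same sample counts without (B3).

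\end{document}
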